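# Estimating the multivariate extremal index function in growing dimension

Claude

*Autonomous unpublished manuscript*

Robert (2008) proved that two blocks estimators of the multivariate extremal index function are asymptotically normal when the dimension is fixed and the limiting dependence functions are differentiable. We let the dimension $d$ grow with the number $k$ of blocks. For light-tailed clusters, both estimators remain asymptotically normal as long as $d(\log k)^{5/2}=o(\sqrt k)$. This holds in every direction for smooth models, and in all but a vanishing proportion of directions without any smoothness. It can fail as soon as $d/\sqrt k\to\infty$. In fixed dimension, we also find the limit law without differentiability and prove a functional central limit theorem.

## 1. Introduction

Large losses in a portfolio, like high water levels in a river network, spread both across components and over consecutive dates. The multivariate extremal index function measures this clustering for each weighting of the components. In such applications there may be dozens of components and only a few hundred extreme events. One would therefore like to know how many components a sample can support before the normal approximation to an estimator breaks down.

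Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^d$ with continuous margins $F_1,\dots,F_d$. For $\tau\in[0,\infty)^d$, let $E_{t,m}(\tau)$ be the event that $m(1-F_i(X_{t,i}))<\tau_i$ for some $i$. As in [14], we suppose that
$$\ell(\tau)=\lim_{m\to\infty}mP(E_{1,m}(\tau)),\qquad H(\tau)=e^{-\lambda(\tau)}=\lim_{m\to\infty}P\Big(\bigcap_{t=1}^mE_{t,m}(\tau)^c\Big)$$
exist, and that $e^{-\ell}$ and $e^{-\lambda}$, evaluated at $(1/z_1,\dots,1/z_d)$, are extreme value distribution functions with Fréchet margins. The extremal index function of Nandagopalan [11] is $\theta=\lambda/\ell$.

Robert [14] constructed two rank-based estimators of $\theta$ from $k$ blocks of observations. His Theorem 4.1 gives their asymptotic normality at finitely many points. It requires moments of order greater than $4d$, a mixing exponent greater than $4d-1$, and differentiability of $\ell$ and $H$. The last requirement excludes most moving maxima processes, which are the standard models for $\theta$ [19]. Convergence of the estimators as random functions is left open in Section 7 of [14].

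Later limit theory for extremal index estimators is mainly univariate [2, 4, 8, 15]. The copula associated with $H$ is estimated in [5, 20], for fixed $d$ and under differentiability. For independent observations and fixed $d$, the empirical version of $\ell$ is treated in [9] and, without differentiability, in [6]. The closest work in growing dimension is that of Bücher, Choi, Effertz and Volgushev [3], which concerns $\ell$ for independent observations under smoothness conditions. Their linearization is uniform over sets of points and handles exponentially many low-dimensional margins. For the full $d$-variate function, the bound in their Theorem 3.1 contains a term of order $d^{3/2}k^{-1/4}$, and so requires $d=o(k^{1/6})$. We know of no limit theorem for estimators of $\theta$ in growing dimension.

We prove that Robert's estimators, unmodified, are asymptotically normal for $d$ up to nearly $k^{1/2}$, and that the exponent $1/2$ is sharp. The usual argument bounds the oscillation of an empirical process over all possible values of the estimated thresholds, which is too costly in this range. We use instead the fact that these thresholds hardly move when a few blocks are deleted. Differentiability is replaced by an average over the direction.

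Section 2 collects properties of $\theta$ and three examples. Section 3 recalls the estimators. Section 4 gives the conditions and the results, and Section 5 proves the main theorem. Section 6 is a short discussion. The remaining proofs are in Appendix A.

## 2. The multivariate extremal index

Inequalities and absolute values of vectors are componentwise, and $e_i$ is the $i$th unit vector. We use the following properties.

1. Each $\varphi\in\{\ell,\lambda\}$ has a spectral representation ([13], Proposition 5.11)
$$\varphi(y)=\int\max_i y_iw_i\,\nu_\varphi(dw),\qquad \int w_i\,\nu_\varphi(dw)\le1,\tag{2.1}$$
where $w\ge0$, and equality holds for $\ell$. Hence $\varphi$ is nondecreasing, convex and homogeneous, $|\varphi(y)-\varphi(z)|\le\varphi(|y-z|)\le\|y-z\|_1$, and $\ell(y)\ge\|y\|_\infty$.

2. The function $\theta$ takes values in $[0,1]$, is scale invariant, and is Lipschitz on $\{\ell\ge c\}$ for each $c>0$. By convexity, $\ell$, $\lambda$ and $\theta$ are differentiable almost everywhere. The one-sided derivative $\theta'(x;z)$ exists at every $x\ne0$, for every $z$ that vanishes where $x$ does.

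3. If $\theta$ is differentiable at $x\in(0,\infty)^d$ with gradient $g$, then
$$g\cdot x=0,\qquad |g_i|\le1/\ell(x),\qquad \sum_i|g_i|x_i\le2.\tag{2.2}$$
Indeed, $\ell(x)g_i=\partial_i^-\lambda(x)-\theta(x)\partial_i^-\ell(x)$. The left derivatives lie in $[0,1]$ and are bounded by the coordinates of any subgradient, so $\sum_ix_i\partial_i^-\varphi(x)\le\varphi(x)$.

In the examples, the $\xi_{b,t}$ are independent unit Fréchet variables.

***Example 2.1.*** Moving maxima of order $m$ [19]: $X_{t,i}=\max_{b\ge1}\max_{0\le s\le m}c_{b,s,i}\,\xi_{b,t-s}$, where $c_{b,s,i}\ge0$ and $\sum_{b,s}c_{b,s,i}=1$. Here
$$\ell(\tau)=\sum_{b,s}\max_ic_{b,s,i}\tau_i,\qquad\lambda(\tau)=\sum_b\max_{s,i}c_{b,s,i}\tau_i,\qquad\theta\ge\frac1{m+1}.$$
The next two examples are special cases with $m=1$.

***Example 2.2.*** Let $X_{t,1}=(\xi_{1,t}\vee\xi_{2,t})/2$ and $X_{t,2}=(\xi_{1,t-1}\vee\xi_{3,t})/2$. Then
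$$\theta(\tau)=\frac34+\frac{|\tau_1-\tau_2|}{4(\tau_1+\tau_2)},$$
which has a kink on the diagonal.

***Example 2.3.*** For even $d$, let $X_{t,2b-1}=\xi_{b,t}$ and $X_{t,2b}=\xi_{b,t-1}$, $b\le d/2$. Then $\ell(\tau)=\sum_i\tau_i$ and $\lambda(\tau)=\sum_b\tau_{2b-1}\vee\tau_{2b}$.

## 3. The estimators

Take $k=\lfloor n/r\rfloor$ consecutive blocks $I_1,\dots,I_k$ of length $r$ from a sample of size $n$, where $k,r\to\infty$. Put $U_{t,i}=r(1-F_i(X_{t,i}))$ and
$$N_j(y)=\#\{t\in I_j:U_{t,i}<y_i\text{ for some }i\},$$
$$H_n(y)=\frac1k\sum_j1_{\{N_j(y)=0\}},\qquad\ell_n(y)=\frac1k\sum_jN_j(y).$$
Let $\bar H$ and $\bar\ell$ be the expectations of $H_n$ and $\ell_n$, and set
$$V_n=\sqrt k(H_n-\bar H),\qquad W_n=\sqrt k(\ell_n-\bar\ell).$$
The marginal count $p_i(v)=\ell_n(ve_i)$ has mean $v$, and $\bar\ell$ is $1$-Lipschitz for $\|\cdot\|_1$.

Let $Q(y)$ be the vector whose $i$th coordinate is the $\lceil ky_i\rceil$th smallest of $U_{1,i},\dots,U_{kr,i}$, or $0$ if $y_i=0$. The functions $\hat H=H_n\circ Q$ and $\hat\ell=\ell_n\circ Q$ depend only on the ranks. Given a positive Borel function $L$, homogeneous of degree one, and a number $\kappa>0$, the estimators of [14] are
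$$\hat\theta^{(1)}(\tau)=\frac{-\log\hat H(\tau/L(\tau))}{\hat\ell(\tau/L(\tau))},\qquad\hat\theta^{(2)}(\tau)=\frac{-\log\hat H(\hat c\tau)}{\kappa},\quad\hat c=\sup\{c:\hat\ell(c\tau)<\kappa\}.$$
In [14], the second estimator is obtained by thresholding the series $\max_i\tau_ikr/\#\{t':X_{t',i}\ge X_{t,i}\}$ at its $\lceil k\kappa\rceil$th largest value. This series exceeds $r/c$ exactly when $U_{t,i}<Q_i(c\tau)$ for some $i$, so the two definitions agree.

We write $\hat\theta$ for either estimator. For the second one we put $L=\ell/\kappa$. In both cases,
$$x=x(\tau)=\tau/L(\tau).$$

## 4. Main results

The dimension, the law of the series and $L$ may all depend on $n$. The constant $K\ge1$ does not.

***Condition (D1).***

(i) *We have $\theta\ge1/K$ and $1/K\le\ell/L\le K$.*

(ii) *There is a sequence $M=M_n\ge1$ such that*
$$\sup_{\ell(y)\le2K}E\big[N_1(y)^21_{\{N_1(y)>M\}}\big]=o(M^2/k).$$

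For the second estimator, the restriction on $L$ just says that $1/K\le\kappa\le K$. If the counts in (ii) have bounded moments of order $q>2$, any $M$ with $M^q/k\to\infty$ will do. If they have a bounded exponential moment, $M$ can be a multiple of $\log k$.

Let $\beta(l)$ be the absolute regularity coefficient of the series at lag $l$.

***Condition (D2).*** *There are integers $l=l_n\ge1$ with $k^3\beta(l)\to0$ and $dMl=o(r)$.*

The third condition is the counterpart of the bias condition (C3)(i) of [14].

***Condition (D3).*** $b_n:=\sup_{\ell(y)\le2K}\big(|\bar H(y)-H(y)|+|\bar\ell(y)-\ell(y)|\big)=o(k^{-1/2})$.

The last condition is used only in part (ii) of the theorem. It holds, for instance, when the component series are mutually independent.

***Condition (S).*** *There is a constant $K'$ with the following properties. Each $\varphi\in\{\ell,\lambda\}$ is $C^2$ on $(0,\infty)^d$, with $y_i\partial_{ii}\varphi(y)\le K'$. For $i\ne i'$, the measure $\sum_{t,t'\in I_1}P((U_{t,i},U_{t',i'})\in\cdot\,)$ has a density at most $K'(vv')^{-1/2}$ at $(v,v')\in(0,2K]^2$.*

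For $\tau\in(0,\infty)^d$ at which $\theta$ is differentiable, let $g=\nabla\theta(x)$ and
$$\psi_j=-\frac{1_{\{N_j(x)=0\}}}{H(x)\ell(x)}-\frac{\theta(x)}{\ell(x)}N_j(x)-\sum_ig_iN_j(x_ie_i),\qquad\sigma_n^2(\tau)=\operatorname{Var}\psi_1.$$
With $\Phi$ the standard normal distribution function, define
$$D_n(\tau)=\sup_z\Big|P\Big(\sqrt k\,\frac{\hat\theta(\tau)-\theta(\tau)}{\sigma_n(\tau)}\le z\Big)-\Phi(z)\Big|.$$
For $a>1$, an *$a$-box* is a set $B=\prod_i[\tau_i^\circ,a\tau_i^\circ]$ with $\tau^\circ\in(0,\infty)^d$.

**Theorem 4.1.** *Suppose that (D1), (D2) and (D3) hold and that*
$$d\,M^{3/2}\log k=o(\sqrt k).\tag{4.1}$$
*Then, for large $n$, $\sigma_n$ is bounded away from zero uniformly in $\tau$, and both estimators have the following properties.*

(i) *For every $a>1$,*
$$\sup_{a\text{-boxes }B}\ \frac1{|B|}\int_BD_n(\tau)\,d\tau\to0.$$
*The mean of $D_n$ also tends to zero under the uniform law on $[0,1]^d$, on the unit simplex, or on the positive part of the unit sphere.*

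(ii) *If (S) holds, or if $\theta$ is constant, then $\sup_{\tau\in(0,\infty)^d}D_n(\tau)\to0$.*

Part (i) assumes no smoothness. One may start from any direction and perturb each weight independently by at most one percent. With probability tending to one, the normal approximation is valid in the resulting direction. Proposition 5.1 gives a criterion for an individual direction.

With an exponential moment, (4.1) reads $d(\log k)^{5/2}=o(\sqrt k)$. With moments of order $q>3$, it holds for $d\le k^c$ whenever $c<1/2-3/(2q)$. In particular, the required order of moments does not increase with $d$.

***Example 2.1 (continued).*** Fix $m$, and let $d$ and the coefficients be arbitrary. For $\ell(y)\le2K$, put $z_i=-r\log(1-y_i/r)=y_i(1+O(1/r))$. Then
$$\bar\ell(y)=r(1-e^{-\ell(z)/r}),\qquad|\log\bar H(y)+\lambda(z)|\le m\lambda(z)/r,$$
so $b_n=O(1/r)$. By $m$-dependence, $\beta(m+1)=0$, and $N_1(y)$ is a sum of $m+1$ binomial variables with bounded means. Theorem 4.1(i) therefore applies to every such process as soon as $k=o(r^2)$ and $d(\log k)^{5/2}=o(\sqrt k)$. This allows $d=n^c$ for any $c<1/3$.

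***Remark 4.1.*** Confidence intervals can be formed without estimating $\sigma_n$, by the grouping device of [10]. Fix $s\ge2$ and compute $\hat\theta$ on $s$ groups of $\lfloor k/s\rfloor-1$ blocks, with one unused block between groups. By (D2) these estimates are asymptotically independent, and Theorem 4.1 applies to each with the same $\sigma_n$. Hence the coverage error of the Student interval with $s-1$ degrees of freedom tends to zero in the same sense as $D_n$.

The range of dimensions is optimal up to the logarithmic factor.

**Proposition 4.1.** *In Example 2.3, let $r=k$, $L=\ell$ and $\kappa=1$. Suppose that $d/\sqrt k\to\infty$ and $d\log k=o(k)$. Then (D1)–(D3) hold with $M=O(\log k)$, and $\sigma_n$ is bounded. However, uniformly over $\tau\in[1,2]^d$ outside a set whose volume tends to zero, both estimators satisfy*
$$\hat\theta(\tau)-\theta(\tau)=(1+o_P(1))\frac d{36k}.$$
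*Consequently, $\int_{[1,2]^d}D_n(\tau)\,d\tau\to1$.*

In fixed dimension, we can also describe the exceptional directions and obtain functional convergence.

***Condition (F).*** *The dimension, the law and $L$ are fixed. In the supremum norm on $[0,1]^d$, $(V_n,W_n)$ converges weakly to a centered Gaussian process $(V,W)$ with continuous paths, and $|\bar H-H|+|\bar\ell-\ell|=o(k^{-1/2})$.*

The weak convergence in (F) is Theorem 6.1 of [14]. Thus (F) follows from Conditions (C1), (C2) and (C3)(i) there, without the differentiability condition (C3)(ii). Put $Z(y)=(W(y_ie_i))_{i\le d}$ and
$$\Theta(y)=-\frac{V(y)/H(y)+\theta(y)W(y)}{\ell(y)}+\theta'(y;-Z(y)).$$

**Theorem 4.2.** *Suppose that (F) holds. Let $0<c_0<c_1<1$ and $\mathcal T=\{\tau\ne0:c_0\le\|x(\tau)\|_\infty\le c_1\}$.*

(i) *The finite-dimensional distributions of $\sqrt k(\hat\theta-\theta)$ on $\mathcal T$ converge to those of $\Theta(x(\cdot))$. They are centered Gaussian at points where $\theta$ is differentiable.*

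(ii) *If each $\partial_i\theta$ exists and is continuous on $\{y:y_i>0\}$, the convergence holds in the supremum norm on $\mathcal T$, and the limit is Gaussian.*

For the second estimator with $\kappa<1$, the choice $c_0<\kappa/d$, $c_1=\kappa$ makes $\mathcal T$ the set of all directions. Part (ii) thus answers the question in Section 7 of [14]. Its hypothesis, modeled on [17], is weaker than (C3)(ii). The restriction $c_1<1$ keeps the estimated thresholds inside the cube on which assumptions are made. Non-Gaussian limits of the kind in (i) appear in [6] for copulas and tail dependence functions.

***Example 2.2 (continued).*** At $x=(v,v)$, we have $\theta'(x;-Z)=|Z_1-Z_2|/(8v)$ with $Z_1-Z_2\sim N(0,v)$. The limit $\Theta(x)$ has a positive mean. Exceptional directions are therefore unavoidable in Theorem 4.1(i).

## 5. Intermediate results and proof of Theorem 4.1

The assumptions of Theorem 4.1 are in force and $n$ is large. The letter $C$ denotes constants depending only on $K$ and, where relevant, on $a$ or $K'$. We use Berbee's lemma [1] in the following form: $s$ stretches of the series separated by gaps of length at least $l$ can be coupled with independent copies, with failure probability at most $s\beta(l)$.

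Put
$$\eta=\frac{dM^{3/2}\log k}{\sqrt k},\qquad\gamma=\frac{M\log k}k,\qquad\varepsilon=\sqrt{d\gamma},\qquad\zeta=d\gamma+b_n.$$
Then $\eta\to0$ and
$$\zeta=o(k^{-1/2}),\quad b_n\le\varepsilon,\quad d^2M^2=o(k),\quad Md^2\gamma\le\eta^2,\quad M\varepsilon\sqrt{d\log k}=\eta.\tag{5.1}$$

Fix any sequence of directions $\tau=\tau_n\in(0,\infty)^d$ at which $\theta$ is differentiable. For constants $A,A'$ chosen in Lemma 5.2, let
$$\delta_i=A(\sqrt{\gamma x_i}+\gamma),\qquad\Delta_i=2\delta_i+A'\varepsilon x_i,\qquad x^-=(x-\Delta)_+,\qquad x^+=x+\Delta.$$
Since $\sqrt{\gamma x_i}\le\varepsilon(x_i+1/d)$, properties 1 and 3 give
$$\Delta_i\le C\varepsilon(x_i+1/d),\qquad\ell(\Delta)+\sum_i|g_i|\Delta_i\le C\varepsilon.\tag{5.2}$$
Let $x_i^*=3x_i/2+1/(2d)$. Then $x^+<x^*$ and $\ell(x^*)\le2K$.

In Lemmas 5.1–5.3 we *erase* every block with $N_j(x^*)>M$, by setting its $U_{t,i}$ equal to $+\infty$. We keep the same notation, except that $\bar H$ and $\bar\ell$ still refer to the original data. By (D1), nothing is erased with probability tending to one. For $y\le x^*$, erasure changes the means of $N_j(y)$ and $1_{\{N_j(y)>0\}}$ by $o(M/k)$.

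**Lemma 5.1.** *There is an event $\mathcal E$ with $P(\mathcal E^c)=o(k^{-2})$ on which the following bounds hold. For all $i$ and $0\le v\le v'\le x_i^*$,*
$$|p_i(v')-p_i(v)-(v'-v)|\le C\big(\sqrt{\gamma(v'-v)}+\gamma\big).\tag{5.3}$$
*For all $0\le y\le z\le x^*$, with $\mu=\bar\ell(z)-\bar\ell(y)$,*
$$|\ell_n(z)-\ell_n(y)-\mu|\le C\big(\sqrt{d\gamma\mu}+d\gamma\big).\tag{5.4}$$

**Proof.** Couple the odd blocks, and separately the even blocks, with independent ones. This fails with probability at most $k\beta(l)=o(k^{-2})$.

The variables $N_j(z)-N_j(y)$ lie in $[0,M]$, have mean $\mu+o(M/k)$, and have variance at most $M\mu$. Consider the grid whose $i$th coordinates are $x_i^*$ and the multiples of $1/k$ below it. It contains at most $(2Kk+2)^{2d}$ pairs. Bernstein's inequality and a union bound give (5.4) on the grid, outside an event of probability $k^{-3}$.

For general $y\le z$, write $\underline y,\overline y$ for the lower and upper grid roundings. The increment of $N_j$ between $y$ and $z$ is at most that between $\underline y$ and $\overline z$. It is at least that between $\overline y$ and $\overline y\vee\underline z$. These replacements change $\mu$ by at most $2d/k$, which proves (5.4). The proof of (5.3) is the same, with only $O(dk^2)$ pairs. □

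We next study the thresholds when the blocks in a set $J\subset\{1,\dots,k\}$ are also erased. Write $p_i^J$, $\ell_n^J$ and $Q^J$ for the resulting quantities, with $k$ unchanged. For the first estimator, set $c^J=1$. For the second, set
$$c^J=\sup\{c\in[3/4,5/4]:\ell_n^J(Q^J(cx))<\kappa\},$$
with $c^J=3/4$ if the set is empty. Let $u^J$ be the coordinatewise projection of $Q^J(c^Jx)$ onto $[x^-,x^+]$. It is a function of the blocks outside $J$. Write $u=u^\emptyset$.

**Lemma 5.2.** *The constants $A,A'$ can be chosen so that the following holds on $\mathcal E$, for all $|J|\le6$. We have $u^J=Q^J(c^Jx)$,*
$$|c^J-1|\le C\varepsilon,\qquad|u_i^J/c^J-x_i|\le\delta_i,\qquad|p_i(u_i^J)-c^Jx_i|\le C\gamma,\tag{5.5}$$
*and*
$$|u_i^J-u_i|\le C(\zeta x_i+\gamma).\tag{5.6}$$
*For the second estimator, we also have $|\ell_n(u^J)-\kappa|\le Cd\gamma$.*

**Proof.** Below $x^*$, erasing $J$ changes $p_i$ and $\ell_n$ by at most $6M/k\le6\gamma$. Let $c\in[3/4,5/4]$ and $v=c(x_i\pm\delta_i)$. If $v\ge0$, then (5.3) gives
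$$|p_i^J(v)-v|\le C(\sqrt{\gamma x_i}+\sqrt{\gamma\delta_i}+\gamma)\le C\delta_i/\sqrt A,$$
where $C$ does not depend on $A$. For large $A$, it follows that $|Q_i^J(cx)/c-x_i|\le\delta_i$.

By (5.3), the jumps of $p_i$ are at most $C\gamma$. Hence $|p_i(Q_i^J(cx))-cx_i|\le C\gamma$. Also by (5.3), an increment of $p_i$ lies between one half and twice the length of the interval, up to $C\gamma$. For $c\le c'$ in $[3/4,5/4]$ and $|J|,|J'|\le6$, we deduce
$$\tfrac12(c'-c)x_i-C\gamma\le Q_i^{J'}(c'x)-Q_i^J(cx)\le2(c'-c)x_i+C\gamma.\tag{5.7}$$
This proves the lemma for the first estimator.

For the second estimator, $\ell(x)=\kappa$. By (5.2), (5.4) and (D3),
$$|\ell_n^J(Q^J(cx))-c\kappa|\le C\varepsilon.$$
Thus $|c^J-1|\le C\varepsilon$, and the projection is inactive if $A'$ is large. By (5.7) and (5.4), the jumps of $c\mapsto\ell_n^J(Q^J(cx))$ are at most $Cd\gamma$. This gives $|\ell_n(u^J)-\kappa|\le Cd\gamma$.

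Suppose now that $s=c^{J'}-c^J\ge0$. Since $u_i^J\le2x_i+C\gamma$, (5.7) shows that $z=u^{J'}+C\gamma(1,\dots,1)$ satisfies $z\ge(1+s/4)u^J$ for a suitable $C$. Also $z\le x^*$. Homogeneity yields
$$\bar\ell(z)-\bar\ell(u^J)\ge s\,\ell(u^J)/4-2b_n.$$
On the other hand, (5.4) gives $\ell_n(z)\le\ell_n(u^{J'})+Cd\gamma\le\ell_n(u^J)+Cd\gamma$. A further application of (5.4) gives $\bar\ell(z)-\bar\ell(u^J)\le Cd\gamma$. Hence $s\le C\zeta$, and (5.6) follows from (5.7). □

The next lemma is the central step. Its leave-two-out calculation goes back to the analysis of deleted estimates by Rogers and Wagner [16]. Stability is also used in place of entropy bounds in [7].

**Lemma 5.3.** *Let $f_j(y)$ be one of*
$$1_{\{N_j(y)>0\}},\qquad N_j(y),\qquad\sum_i(g_i)_+N_j(y_ie_i),\qquad\sum_i(-g_i)_+N_j(y_ie_i).$$
*Put $\bar f(y)=Ef_1(y)$ and $h_j(y)=f_j(y)-\bar f(y)-f_j(x)+\bar f(x)$. Then*
$$\frac1{\sqrt k}\sum_jh_j(u)=O_P\big(\|f_1(x^+)-f_1(x^-)\|_{L^2}\big)+o_P(1).$$

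**Proof.** Each $f_j$ is nondecreasing, and $|h_j|\le CdM$ on $[x^-,x^+]$. Let $u^\pm$ be the projections onto this box of the vectors with coordinates $u_i\pm C(\zeta x_i+\gamma)$, with $C$ as in (5.6). Set
$$\pi_j=f_j(u^+)-f_j(u^-)+\bar f(u^+)-\bar f(u^-).$$
We have $\bar\ell(u^+)-\bar\ell(u^-)\le\ell(u^+-u^-)+2b_n\le C\zeta$ and $\sum_i|g_i|(u_i^+-u_i^-)\le C\zeta$. By Lemmas 5.1 and 5.2, on $\mathcal E$,
$$\sum_j\pi_j\le Ck\zeta=o(\sqrt k),\qquad|h_j(u^J)-h_j(u^{J'})|\le\pi_j\quad\text{for }|J|,|J'|\le6.\tag{5.8}$$
Let $J_j=\{j-1,j,j+1\}\cap\{1,\dots,k\}$ and $a_j=h_j(u^{J_j})$. By (5.8), it is enough to bound $\sum_ja_j$.

The joint law of block $j$ and the blocks outside $J_j$ is within total variation distance $3\beta(l)$ of the product of its two marginals. Under the product law, $h_j$ evaluated at a function of the outside blocks is conditionally centered. In particular,
$$Ea_j^2\le E(f_1(x^+)-f_1(x^-))^2+Cd^2M^2\beta(l).$$

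For $|j-j'|\ge2$, put $a_{jj'}=h_j(u^{J_j\cup J_{j'}})$ and write
$$a_ja_{j'}=(a_j-a_{jj'})(a_{j'}-a_{j'j})+a_{jj'}a_{j'}+a_ja_{j'j}-a_{jj'}a_{j'j}.$$
The variable $a_{jj'}$ depends only on blocks outside $J_{j'}$. The variables $a_{j'}$ and $a_{j'j}$ are values of $h_{j'}$ at functions of those same blocks. So the second and fourth terms have expectation $O(d^2M^2\beta(l))$, and by symmetry so does the third.

On $\mathcal E$, the first term is at most $\pi_j\pi_{j'}$ in absolute value. Summing over all pairs, and using Cauchy–Schwarz when $|j-j'|\le1$, we get
$$E\Big(\sum_ja_j\Big)^2\le3kE(f_1(x^+)-f_1(x^-))^2+Ck^2\zeta^2+Ck^2d^2M^2\big(\beta(l)+P(\mathcal E^c)\big).$$
The last two terms are $o(k)$ by (5.1), (D2) and Lemma 5.1. □

We now return to the original data. Let $n_i=\#\{t\in I_1:|U_{t,i}-x_i|\le\Delta_i\}$ and define
$$R_n(\tau)=\sqrt k\sup_{y\ge0,\ |y-x|\le\delta}|\theta(y)-\theta(x)-g\cdot(y-x)|,$$
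$$\Omega_n(\tau)=E\Big[\Big(\sum_i|g_i|n_i\Big)^21_{\{N_1(x^*)\le M\}}\Big].$$

**Proposition 5.1.** *If $R_n(\tau)+\Omega_n(\tau)\to0$, then*
$$\sqrt k(\hat\theta(\tau)-\theta(\tau))=\frac1{\sqrt k}\sum_j(\psi_j-E\psi_j)+o_P(1).$$

**Proof.** With probability tending to one, $\mathcal E$ occurs and nothing is erased. In that case $u$ is the threshold vector used by the estimator. Erasure changes the centering of the sums in Lemma 5.3 by $o(dM/\sqrt k)=o(1)$. By the last assertion of Lemma 5.2, both estimators equal $-\log H_n(u)/\ell_n(u)$ up to a factor $1+O(d\gamma)$.

For the first two choices of $f$ in Lemma 5.3,
$$E(f_1(x^+)-f_1(x^-))^2\le M(\bar\ell(x^+)-\bar\ell(x^-))\le CM\varepsilon\to0.$$
Together with (D3), this gives
$$H_n(u)=H(u)+\frac{V_n(x)+o_P(1)}{\sqrt k},\qquad\ell_n(u)=\ell(u)+\frac{W_n(x)+o_P(1)}{\sqrt k}.$$
Coupling odd and even blocks shows that $V_n(x)=O_P(1)$ and $W_n(x)=O_P(\sqrt M)$. Moreover, $H(u)$ and $\ell(u)$ are within $C\varepsilon$ of $H(x)$ and $\ell(x)$, which are bounded away from zero. Since $\varepsilon\sqrt M+M/\sqrt k\to0$, Taylor's formula yields
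$$\sqrt k(\hat\theta(\tau)-\theta(u))=-\frac{V_n(x)/H(x)+\theta(x)W_n(x)}{\ell(x)}+o_P(1).\tag{5.9}$$

Write $c=c^\emptyset$. By scale invariance, (5.5) and $g\cdot x=0$,
$$\theta(u)-\theta(x)=\theta(u/c)-\theta(x)=g\cdot u/c+o(k^{-1/2}).$$
Here $|g\cdot u|=|g\cdot(u-cx)|\le C\varepsilon$ and $|c-1|\le C\varepsilon$. The divisor $c$ can therefore be dropped at a cost $O(\varepsilon^2)=o(k^{-1/2})$.

Next, $u_i=p_i(u_i)-W_n(u_ie_i)/\sqrt k$, and $\sum_ig_ip_i(u_i)=O(d\gamma)$ by (5.5). Hence
$$\sqrt k(\theta(u)-\theta(x))=-\sum_ig_iW_n(u_ie_i)+o_P(1).$$
Since $\Omega_n\to0$, the last two choices of $f$ in Lemma 5.3 allow us to replace $u_i$ by $x_i$. Adding (5.9) completes the proof. □

**Lemma 5.4.** *For large $n$, $\sigma_n(\tau)\ge1/C$. Moreover, $(\sigma_n(\tau)\sqrt k)^{-1}\sum_j(\psi_j-E\psi_j)$ converges in law to $N(0,1)$.*

**Proof.** Let $m=\lfloor r/2\rfloor-l$. In each block, keep only the two pieces formed by positions $1,\dots,m$ and $m+l+1,\dots,2m+l$. Let $\psi_j^\triangle$ be $\psi_j$ computed from these pieces.

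Let $\Lambda$ be the value of $N_1(x)+\sum_i|g_i|N_1(x_ie_i)$ computed from the discarded positions. Then $|\psi_1-\psi_1^\triangle|\le C\Lambda$. By (2.2), $E\Lambda\le Cl/r$ and $\Lambda\le CdN_1(x)$. Thus
$$E(\psi_1-\psi_1^\triangle)^2\le CdMl/r+o(d^2M^2/k)\to0.\tag{5.10}$$

Couple the two pieces of the first block with independent ones. By (D1), this changes $\psi_1^\triangle$ by at most $Cd^2M^2(\beta(l)+1/k)=o(1)$ in mean square. Let $\chi',\chi''$ be the indicators that the respective pieces contain no exceedance of $x$, and let $h$ be their common mean. Then $h^2=H(x)+o(1)$, and $H(x)\in[e^{-K},e^{-1/K^2}]$.

The coupled variable is $-\chi'\chi''/(H(x)\ell(x))$ plus a function of each piece separately. The product $(\chi'-h)(\chi''-h)$ is orthogonal to all functions of a single piece. So the variance of the coupled variable is at least $h^2(1-h)^2/(H(x)\ell(x))^2$. This proves the lower bound.

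By (5.10) and the coupling of odd and even blocks, we may replace $\psi_j$ by $\psi_j^\triangle$ in the centered sum, and $\operatorname{Var}\psi_1^\triangle/\sigma_n^2\to1$. Since $k\beta(l)\to0$, the $\psi_j^\triangle$ may be taken independent. Finally, $E|\psi_1^\triangle|\le C$, $|\psi_1^\triangle|\le Cd(1+N_1(x))$ and $dM=o(\sqrt k)$. Lindeberg's condition therefore follows from $d^2E[N_1(x)^21_{\{N_1(x)>M\}}]\to0$. □

It remains to bound $R_n$ and $\Omega_n$. At points where both $\ell$ and $\lambda$ are differentiable, let
$$R_\varphi=\sup_{y\ge0,\ |y-x|\le\delta}\{\varphi(y)-\varphi(x)-\nabla\varphi(x)\cdot(y-x)\}.$$
The identity $\theta(y)-\theta(x)=(\lambda(y)-\theta(x)\ell(y))/\ell(y)$ and (5.2) give
$$R_n\le C\sqrt k\,(R_\ell+R_\lambda+\varepsilon^2).\tag{5.11}$$
The averaging in the next lemma is in the spirit of smoothed analysis [18].

**Lemma 5.5.** *If $\tau$ is uniform on an $a$-box, then $E_\tau(R_n+\Omega_n)\le C\eta$.*

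**Proof.** Rescale the box so that $\ell(\tau^\circ)=1$, and order the coordinates so that $\tau_1^\circ\ge\dots\ge\tau_d^\circ$. Then $x=\rho\tau$ with $\rho=1/L(\tau)\in[1/(aK),K]$. Put
$$\delta_i^\circ=\sqrt{\gamma\tau_i^\circ}+\gamma,\qquad\Delta_i^\circ=\delta_i^\circ+\varepsilon\tau_i^\circ,\qquad\omega_i=\min(1,\Delta_i^\circ/\tau_i^\circ).$$
We have $\delta_i\le C\delta_i^\circ$ and $\Delta_i\le C\Delta_i^\circ$, and $\omega_i$ is nondecreasing in $i$. Treating the cases $\tau_i^\circ\ge\gamma$ and $\tau_i^\circ<\gamma$ separately, we find
$$\delta_i^\circ\min(1,\delta_i^\circ/\tau_i^\circ)\le4\gamma,\qquad\Delta_i^\circ\omega_i\le C(\gamma+\varepsilon^2\tau_i^\circ).\tag{5.12}$$

*The term $R_n$.* Given $w$, let $i_0$ maximize $x_iw_i$ and let $i_1$ maximize $y_iw_i$. By (2.1), the remainder defining $R_\varphi$ is the $\nu_\varphi$-integral of $y_{i_1}w_{i_1}-y_{i_0}w_{i_0}$.

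Suppose that $i_0\ne i_1$. This integrand and $x_{i_0}w_{i_0}-x_{i_1}w_{i_1}$ are both nonnegative, and their sum is at most $\delta_{i_0}w_{i_0}+\delta_{i_1}w_{i_1}$. Let $i$ be whichever of $i_0,i_1$ has the larger $\delta_iw_i$. Then both the integrand and $|x_iw_i-\max_{i'\ne i}x_{i'}w_{i'}|$ are at most $2\delta_iw_i$. Consequently,
$$R_\varphi\le C\sum_i\delta_i^\circ\int w_i\,1\Big\{\big|\tau_iw_i-\max_{i'\ne i}\tau_{i'}w_{i'}\big|\le C\delta_i^\circ w_i\Big\}\,\nu_\varphi(dw).$$
For $w_i>0$ and given the other coordinates, the indicator confines $\tau_i$ to an interval of length $C\delta_i^\circ$. By (2.1) and (5.12), $E_\tau R_\varphi\le Cd\gamma$. Now (5.11) gives $E_\tau R_n\le C\eta$.

*The term $\Omega_n$.* Call a vector $z$ *bad for $\tau$* if, for some $i$,
$$\#\{i'\le i:|z_{i'}-x_{i'}|\le\Delta_{i'}\}>C_1(d\omega_i+\log k).$$
Round $\rho$ up to a multiple $\rho'$ of $1/k$. Every index counted above satisfies $|z_{i'}-\rho'\tau_{i'}|\le C\Delta_{i'}^\circ$. For a fixed $z$ and a fixed value of $\rho'$, these events are independent, and each has probability at most $C\omega_i$. Apply Chernoff's bound and take a union over $i$ and the $O(k)$ values of $\rho'$. For a large constant $C_1$, each fixed $z$ is then bad with probability at most $k^{-2}$.

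A bad vector has a coordinate below $2K$. The expected number of $t\in I_1$ for which $U_t$ has such a coordinate is at most $2Kd$. Hence, jointly over $\tau$ and the data, $I_1$ contains a bad $U_t$ with probability at most $Cd/k^2$. This event contributes at most $Cd^3M^2/k^2\le C\eta$ to $E_\tau\Omega_n$.

If no $U_t$ is bad and $N_1(x^*)\le M$, then at most $M$ times contribute to the $n_i$, so
$$\sum_{i'\le i}n_{i'}\le CM\min(d,d\omega_i+\log k)\le CM\big(d\omega_i+\sqrt{d\log k}\big).$$
We also have $(\sum_i|g_i|n_i)^2\le C\sum_i|g_i|n_i\sum_{i'\le i}n_{i'}$ and $En_i\le2\Delta_i$. For every $\tau$, the remaining contribution is thus at most
$$CM\sum_i|g_i|\Delta_i\big(d\omega_i+\sqrt{d\log k}\big)\le C\big(Md^2\gamma+M\varepsilon\sqrt{d\log k}\big)\le C\eta,$$
by (2.2), (5.2), (5.12) and (5.1). □

**Lemma 5.6.** *Under (S), $\sup_\tau(R_n+\Omega_n)\le C\eta$.*

**Proof.** By (2.1), $\varphi$ is submodular, so $\partial_{ii'}\varphi\le0$ for $i\ne i'$. Homogeneity gives $\sum_{i'}z_{i'}\partial_{ii'}\varphi(z)=0$. Using $2|v_iv_{i'}|\le v_i^2z_{i'}/z_i+v_{i'}^2z_i/z_{i'}$, we obtain
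$$v^\top\nabla^2\varphi(z)\,v\le2\sum_iv_i^2\,\partial_{ii}\varphi(z)\le2K'\sum_iv_i^2/z_i.$$
In $R_\varphi$, replacing $y_i$ by $x_i$ whenever $x_i<\gamma$ costs at most $Cd\gamma$. Along the segment $z=x+s(y-x)$ we have $z\ge(1-s)x$. The integral form of Taylor's remainder then gives
$$R_\varphi\le Cd\gamma+2K'\sum_{i:\,x_i\ge\gamma}\delta_i^2/x_i\le Cd\gamma.$$
By (5.11), $R_n\le C\eta$.

The diagonal terms of $\Omega_n$ sum to at most $CM\sum_i|g_i|\Delta_i\le CM\varepsilon$. The integral of $v^{-1/2}$ over $[x_i^-,x_i^+]$ is at most $C(\sqrt\gamma+\varepsilon\sqrt{x_i})$, and $\sum_i|g_i|\sqrt{x_i}\le C\sqrt d$. By (S), the other terms sum to at most $C(d\sqrt\gamma+\varepsilon\sqrt d)^2\le Cd^2\gamma$. Both bounds are at most $C\eta$ by (5.1). □

**Proof of Theorem 4.1.** Proposition 5.1 and Lemma 5.4 hold along arbitrary sequences of directions. They give the uniform lower bound on $\sigma_n$ and
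$$\sup\{D_n(\tau):R_n(\tau)+\Omega_n(\tau)\le\sqrt\eta\}\to0.$$
The assertion about boxes follows from Lemma 5.5 and Markov's inequality.

A nonincreasing density on $(0,\infty)$ is a mixture of uniform densities on intervals $[0,c]$, and hence on intervals $[c,2c]$. A product of such densities is therefore a mixture of uniform laws on $2$-boxes. Since $D_n$ is scale invariant, independent uniform, exponential and half-normal coordinates give the cube, the simplex and the sphere.

Part (ii) follows from Lemma 5.6, and from the fact that $R_n=\Omega_n=0$ when $\theta$ is constant. □

## 6. Discussion

For light-tailed clusters, the critical dimension for the two estimators is $\sqrt k$, up to a factor $(\log k)^{5/2}$ that we have not been able to remove. Proposition 4.1 concerns these estimators only. The bias in it comes from the discreteness of the ranks, and a corrected estimator might tolerate more components.

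Theorem 4.1 uses absolute regularity, which is stronger than the type of mixing assumed in [14], whereas Theorem 4.2 needs no such strengthening. We do not know whether strong mixing at a fixed polynomial rate suffices in growing dimension.

## Appendix A. Proofs of Proposition 4.1 and Theorem 4.2

**Proof of Proposition 4.1.** Conditions (D1)–(D3) follow from the calculations for Example 2.1. We have $|\psi_1|\le C(1+\sum_iN_1(x_ie_i))$. The sums over odd $i$ and over even $i$ are each sums of independent indicators with total mean at most one. Hence $\sigma_n$ is bounded.

For $c\in[1/2,2]$, component $i$ has $m_i(c)=\lceil\rho\tau_i\rceil-1$ exceedances of $Q(cx)$, where $\rho=kc/\ell(\tau)\in[k/(4d),2k/d]$. Put
$$S(c)=\sum_im_i(c),\qquad T(c)=\sum_bm_{2b-1}(c)\vee m_{2b}(c).$$
Let $\tau$ be uniform on $[1,2]^d$. For a deterministic $\rho\to\infty$, the rounding errors in the terms of $S$ and $T$ have mean $1/2+o(1)$. Apply Hoeffding's inequality at the values of $\rho$ that are multiples of $1/k$, and interpolate by monotonicity. Outside a set of $\tau$ of vanishing volume, uniformly in $c$,
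$$S(c)=kc-\frac d2+o(d),\qquad T(c)=kc\,\theta(\tau)-\frac d4+o(d),\qquad\theta(\tau)=\frac59+o(1).\tag{A.1}$$
The last relation is the law of large numbers. Fix such a $\tau$, with all ratios $\tau_i/\tau_{i'}$, $i\ne i'$, irrational.

For each $b$, mark the times of the $m_{2b-1}(2)\vee m_{2b}(2)$ largest values of $\xi_{b,0},\dots,\xi_{b,k^2}$. There are $O(k)$ marks. They are drawn uniformly without replacement for each $b$, and independently over $b$. With probability tending to one, neither endpoint is marked. Apart from $O_P(1)$ exceptions, the marks can be coupled with independent uniform times in $\{1,\dots,k^2\}$. Only $O_P(1)$ marks lie at the end of a block or within distance one of another mark.

As $c$ increases, the marks become active in an order determined by $\tau$. Hence, uniformly in $c$,
$$k\hat\ell(cx)=S(c)+O_P(1),\qquad k\hat H(cx)=Y_{T(c)}+O_P(1),$$
where $Y_s$ is the number of empty urns after $s$ balls have been thrown independently into $k$ urns. The sequence $(1-1/k)^{-s}Y_s$ is a martingale, with bounded increments for $s\le2k$. Doob's inequality gives $\max_{s\le2k}|Y_s-ke^{-s/k}|=O_P(\sqrt k)$. By (A.1), uniformly in $c$,
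$$\frac{-\log\hat H(cx)}{\hat\ell(cx)}=\frac{T(c)}{S(c)}+O_P(k^{-1/2})=\theta(\tau)+\Big(\frac5{18}-\frac14+o_P(1)\Big)\frac d{kc}.$$

The first estimator corresponds to $c=1$. For the second, the selected $c$ tends to one in probability. The $m_i$ jump one at a time, so $\hat\ell(cx)=1+O(1/k)$ at that value. The stated expansion follows in both cases. Since $d/\sqrt k\to\infty$ and $\sigma_n$ is bounded, $D_n(\tau)\to1$ for these $\tau$. □

**Proof of Theorem 4.2.** Extend $H$, $\ell$ and $\theta$ by taking positive parts of their arguments, and put $Z_n(y)=(W_n(y_ie_i))_{i\le d}$. Fix $c_2\in(c_1,1)$.

By (F), $(V_n,W_n)$ is bounded in probability and asymptotically equicontinuous. In particular, the jumps of $p_i$ are $o_P(k^{-1/2})$. Inverting $p_i$ gives $Q(y)=y-Z_n(y)/\sqrt k+o_P(k^{-1/2})$ uniformly on $[0,c_2]^d$. Since $H$ and $\ell$ are Lipschitz, uniformly on this cube,
$$\hat H(y)=H\Big(y-\frac{Z_n(y)}{\sqrt k}\Big)+\frac{V_n(y)+o_P(1)}{\sqrt k},\qquad\hat\ell(y)=\ell\Big(y-\frac{Z_n(y)}{\sqrt k}\Big)+\frac{W_n(y)+o_P(1)}{\sqrt k}.$$

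The first estimator uses $y=x$. The second uses a point $y=cx$. The expansion of $\hat\ell$ shows that $c-1=O_P(k^{-1/2})$, and that the jumps of $\hat\ell$ along rays are $o_P(k^{-1/2})$. Thus $\hat\ell(cx)=\kappa+o_P(k^{-1/2})$. Both statements are uniform over $\mathcal T$. By scale invariance, the Lipschitz property and equicontinuity,
$$\theta\big(cx-Z_n(cx)/\sqrt k\big)=\theta\big(x-Z_n(x)/\sqrt k\big)+o_P(k^{-1/2}).$$
Taylor's formula now gives, for both estimators and uniformly over $\mathcal T$,
$$\sqrt k(\hat\theta-\theta)(\tau)=-\frac{V_n(x)/H(x)+\theta(x)W_n(x)}{\ell(x)}+\sqrt k\Big\{\theta\Big(x-\frac{Z_n(x)}{\sqrt k}\Big)-\theta(x)\Big\}+o_P(1).$$

By the extended continuous mapping theorem, it suffices to study the second term when $W_n$ is a deterministic sequence, vanishing at $0$, that converges uniformly to a continuous $W$. At each $x$, this term tends to $\theta'(x;-Z(x))$ by property 2. This proves (i).

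For (ii), fix $s>0$ and change the coordinates one at a time. On $\{x_i\ge s\}$, the contribution of coordinate $i$ converges uniformly to $-\partial_i\theta(x)Z_i(x)$, by the mean value theorem and uniform continuity. On $\{x_i<s\}$, both the contribution and its limit are bounded by a constant times $\sup_{v\le s}|W(ve_i)|+o(1)$. Letting $s\to0$ proves uniform convergence. The limit is linear in $(V,W)$ and hence Gaussian. □
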